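# HOW STABLY DO WORLD MODELS RECOVER LATENT FACTORS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent classification determines which cumulative task families force a reversible encoding of $d$ binary factors to recover the true coordinates. It assumes that the task spaces are preserved exactly, and for a fixed interaction order its approximate version loses a factor exponential in $d$. We prove a sharp quantitative classification. For every dimension and every weighting of task families, we determine, up to a universal constant, the smallest ratio of Fourier leakage to the fraction of misencoded states. The answer is the minimum of two explicit binomial sums, and its positivity is the known identifiability criterion. The main step is a rigidity theorem whose constant depends on neither the dimension nor the interaction order. For every odd order $k\le d/3$, normalized leakage $\ell$ implies average coordinate error $O(\ell)$ and whole-state error $O(d\ell/k)$. For cubic tasks, this replaces the previous factor $O(2^d/d)$ by the optimal $\Theta(d)$.

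## 1 INTRODUCTION

A world model stores the state of its environment in a code shared by many predictors. The code can be lossless and still entangle the underlying facts. It may record whether a valve is open and whether a pump agrees with the valve, so that reading the pump takes two entries. A preference for predictors of low interaction order penalizes such codes. Learning will meet that preference only approximately, however. We ask how far a code can be from the true coordinates when it almost preserves the order of the tasks.

Zhang et al. (2025) proved exact recovery when first-order tasks have positive weight. Anonymous (2027, Theorem 1) then classified all selections of cumulative task families that identify coordinates. That paper also measures approximate preservation by Fourier leakage and bounds the fraction of misencoded states. Its argument uses only adjacent pairs of states, which carry an exponentially small part of a fixed-order kernel. For the cubic family, its best bound is $O(2^d/d)$ times the leakage. It therefore remained open which identifying selections tolerate a polynomially small error.

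We answer this question for every selection and every weighting. The two mixed codes that witness failure in the exact classification turn out to govern the approximate problem too. Up to a universal constant, no encoding achieves less leakage per misencoded state than the better of those two.

**Contributions.**

❶ **Sharp stability classification.** We determine the stability constant of every weighted selection up to a universal factor (Theorem 1). The exact classification is the statement of when this constant is positive.

❷ **Rigidity uniform in order and dimension.** Leakage from one task space controls a truncated distance to an explicit symmetry group (Theorem 2).

❸ **A metric description of leakage.** For every $k\le d/3$, leakage and this distance agree up to universal constants. This gives dimension-free coordinate recovery for odd $k$ and the order of the smallest positive leakage (Corollary 1).

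## 2 Related Work and Technical Background

**Task complexity and coordinate recovery.** The low-degree model is due to Zhang et al. (2025). From Anonymous (2027) we take the leakage objective, its kernel representation, the cumulative Krawtchouk identity, and the two obstruction maps. The closest quantitative results are Theorems 7 and 14 of that paper. The former bounds state error by $O(d2^d/\mu)$ times the leakage, where $\mu$ is a kernel margin. The latter finds the smallest positive cubic leakage, and its proof gives the factor $O(2^d/d)$ in equation (45).

**Hamming symmetry and its stability.** De Winter & Korb (2016) classify maps that preserve selected distances exactly. Miller & Perkel (1994) found an odd–even dichotomy for automorphism groups of powers of the cube, parallel to the one appearing here. Aaronson & Nguyen (2016) study orthogonal maps that keep many cube vertices on the cube. Buhai et al. (2026) recover coordinates from a sparse sample of cube edges. Our hypothesis concerns a spectral projection and supplies neither edges nor exact distances.

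**Almost low-degree functions and local tests.** We use the theorems of Friedgut et al. (2002) and Kindler & Safra (2002). Structure theorems at degree $k$ have constants depending on $k$, so we apply them only at degrees one and two. Our last step uses the four-point distribution of the diamond test, proposed by Dinur & Golubev (2019) and analyzed by Westover et al. (2024). We need a vector-valued estimate for that distribution and prove it directly.

## 3 Problem Setup

Let $d\ge3$ and give $\Omega_d=\{-1,1\}^d$ the uniform measure. An encoding is a bijection $T:\Omega_d\to\Omega_d$, acting on functions by $U_Tf=f\circ T$. Write $\chi_A(x)=\prod_{i\in A}x_i$. The cumulative task space $\mathcal F_{\le k}$ is spanned by the $\chi_A$ with $|A|\le k$. It has dimension $D_k$ and orthogonal projector $P_k$. The total and normalized leakages are

$$L_k(T)=\|(I-P_k)U_TP_k\|_{\rm HS}^2,\qquad \ell_k(T)=L_k(T)/D_k .$$

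For any orthogonal operator $U$ and orthogonal projector $P$,

$$\|(I-P)UP\|_{\rm HS}^2=\|PU(I-P)\|_{\rm HS}^2=\tfrac12\|P-UPU^{-1}\|_{\rm HS}^2,\tag{1}$$

since each expression equals $\operatorname{rank}P-\|PUP\|_{\rm HS}^2$. Thus $T$ and $T^{-1}$ have equal leakage, which vanishes exactly when $T$ preserves $\mathcal F_{\le k}$.

Let $\mathcal G_d$ be the group of signed coordinate permutations. For a set $\mathcal G$ of encodings, put $\rho(T,\mathcal G)=\min_{g\in\mathcal G}\Pr[Tx\ne gx]$.

**Definition 1** (Stability constant). *For weights $\lambda_1,\dots,\lambda_{d-1}\ge0$, let*

$$\mathcal R_\lambda(T)=\sum_k\lambda_k\ell_k(T),\qquad \operatorname{St}(\lambda)=\min_{T\notin\mathcal G_d}\frac{\mathcal R_\lambda(T)}{\rho(T,\mathcal G_d)} .$$

The families with positive weight identify coordinates exactly when $\operatorname{St}(\lambda)>0$. Throughout, $c$, $C$, and implied constants are positive and universal.

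## 4 Stable Identifiability of Latent Factors

### 4.1 The Cost of Two Mixed Codes

The obstruction maps of Anonymous (2027) are

$$H(x)=(x_1,x_1x_2,\dots,x_1x_d),\qquad H'(x)=(x_1x_2,x_2,x_3,\dots,x_{d-1},x_2x_d).$$

**Lemma 1** (Leakage of the shears). *For $1\le k\le d-1$, we have $L_k(H')=2\binom{d-3}{k-1}$. Also, $L_k(H)=\binom{d-1}k$ for odd $k$ and $L_k(H)=0$ for even $k$. Both maps satisfy $\rho(\cdot,\mathcal G_d)\ge1/2$.*

*Proof.* Both maps permute characters, so $L_k$ counts the characters that leave $\mathcal F_{\le k}$. The map $H'$ raises the degree of $\chi_A$ exactly when $2\notin A$ and $|A\cap\{1,d\}|=1$. The map $H$ does so exactly when $|A|$ is odd and $1\notin A$. Each increase is by one, which gives the counts. Each map has a quadratic character as an output, and this character disagrees with every signed coordinate on half the states. □

The shear $H$ belongs to a larger symmetry group. Put $x_0=1$, and let $\Gamma_d$ consist of the maps

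$$g_i(x)=\pm x_{\pi(0)}x_{\pi(i)}\qquad(1\le i\le d),$$

where $\pi$ permutes $\{0,\dots,d\}$. This is the action of $\mathcal G_{d+1}$ on antipodal pairs $\pm(1,x)$. If $\pi(0)=0$, then $g\in\mathcal G_d$. Otherwise $g\in\mathcal G_dH\mathcal G_d$. In particular, $\Gamma_d$ preserves $\mathcal F_{\le k}$ for every even $k$.

### 4.2 Classification of Stable Task Families

**Theorem 1** (Sharp stability classification). *For $d\ge3$ and any nonnegative weights, put*

$$\alpha=\sum_{k=1}^{d-2}\frac{\lambda_k}{D_k}\binom{d-3}{k-1},\qquad \beta=\sum_{\substack{1\le k\le d-1\\ k\text{ odd}}}\frac{\lambda_k}{D_k}\binom{d-1}{k}.$$

*Then*

$$c\min\{\alpha,\beta\}\le\operatorname{St}(\lambda)\le\min\{4\alpha,2\beta\}.$$

*Proof.* Lemma 1 gives the upper bound. For the lower bound, we use the following consequence of Theorem 2, derived in Section 5.1:

$$L_k(T)\ge c\binom{d-3}{k-1}\rho(T,\Gamma_d)\qquad(1\le k\le d-2).\tag{2}$$

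Let $g\in\Gamma_d$ attain $r=\rho(T,\Gamma_d)$. Summing (2) gives $\mathcal R_\lambda(T)\ge c\alpha r$. If $g\in\mathcal G_d$ or $r\ge1/4$, then $\rho(T,\mathcal G_d)\le4r$ and we are done.

Otherwise $g\in\mathcal G_dH\mathcal G_d$ and $r<1/4$. For each odd $k$, there are $\binom{d-1}k$ sets $A$ of size $k$ such that $\chi_A\circ g$ is a signed character of degree $k+1$. Its correlation with $\chi_A\circ T$ is at least $1-2r>1/2$. Hence $L_k(T)\ge\frac14\binom{d-1}k$, and $\mathcal R_\lambda(T)\ge\beta/4$. □

Both sums are positive exactly when the selection contains an order at most $d-2$ and contains an odd order. Equivalently, it contains an odd $k\le d-2$, or $d$ is even and it contains both $d-1$ and an even $k\le d-2$. This is the criterion of Anonymous (2027, Theorem 1).

Theorem 1 also separates selections that the exact criterion treats alike. With unit weights, it gives the following values.

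| Identifying selection | Stability constant |
|---|---|
| One odd $k\le d/3$ | $\Theta(k/d)$ |
| One odd $k\le d-2$ within $\sqrt d$ of $d/2$ | $\Theta(d^{-1/2})$ |
| One odd $k$ with $2d/3\le k\le d-2$ | $2^{-\Theta(d)}$ |
| $\{2,d-1\}$ with $d$ even | $\Theta(2^{-d})$ |

One odd order between $d/4$ and $d/3$ therefore recovers whole states with no dimensional loss. By contrast, every selection that identifies coordinates only by combining even orders with $d-1$ has $\operatorname{St}(\lambda)\le2\lambda_{d-1}/(2^d-1)$.

## 5 Approximate Recovery from One Task Family

### 5.1 Rigidity at Every Order

Let $\operatorname{dist}_H$ be Hamming distance, and let $\operatorname{dist}_F=\min\{\operatorname{dist}_H,d+1-\operatorname{dist}_H\}$ be folded distance. Define

$$E^H_m(T)=\min_{g\in\mathcal G_d}\mathbb E\min\Big\{1,\frac md\operatorname{dist}_H(Tx,gx)\Big\},\qquad E^F_m(T)=\min_{g\in\Gamma_d}\mathbb E\min\Big\{1,\frac md\operatorname{dist}_F(Tx,gx)\Big\}.$$

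**Theorem 2** (Uniform rigidity). *Let $1\le k\le d-2$ and $m=\min\{k,d-1-k\}$. Every encoding satisfies*

$$E^F_m(T)\le C\,L_k(T)\Big/\binom{d-1}k .$$

*If $k$ is odd and $2k\le d-1$, the same bound holds for $E^H_k(T)$.*

Inequality (2) follows because $E_m^F(T)\ge\frac md\rho(T,\Gamma_d)$ and

$$\binom{d-3}{k-1}=\frac{k(d-1-k)}{(d-1)(d-2)}\binom{d-1}k\le\frac m{d-1}\binom{d-1}k .$$

*Proof idea.* We add one coordinate, which turns $\Gamma_d$ into a group of signed permutations (Appendices A and B). A trace inequality shows that most products of two output coordinates are nearly quadratic, whatever the value of $k$. This aligns most coordinates (Appendix C), and hypercontractivity then handles bounded orders (Appendix D).

For growing orders, moving a state far tends to shrink its inner products with correlated states, which changes the kernel substantially. Long displacements are therefore rare (Appendix E). This lets us replace the projection kernel by a pure phase $e^{\mathrm i\gamma\langle x,y\rangle}$. The phase satisfies an exact four-point identity that detects all remaining displacements (Appendix F).

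### 5.2 Leakage as a Distance

**Corollary 1.** *Let $1\le k\le d/3$. Put $E_k=E_k^H$ for odd $k$ and $E_k=E_k^F$ for even $k$. Every encoding satisfies*

$$cE_k(T)\le\ell_k(T)\le4E_k(T).$$

*The smallest positive value of $\ell_k$ is $\Theta(k/(d2^d))$. For odd $k$, some $g\in\mathcal G_d$ satisfies both*

$$\frac1d\sum_i\Pr[T_i\ne g_i]\le C\ell_k(T)\qquad\text{and}\qquad\Pr[Tx\ne gx]\le C\frac dk\ell_k(T).$$

*Proof.* In this range $D_k\le2\binom dk\le3\binom{d-1}k$, so Theorem 2 gives the lower bound and both recovery estimates.

For the upper bound, let $g$ attain $E_k(T)$. It preserves $\mathcal F_{\le k}$, so

$$\ell_k(T)\le4\Pr_{x,\,|A|\le k}[\chi_A(Tx)\ne\chi_A(gx)].$$

A uniform $A$ meets a given set of $r$ coordinates with probability at most $\min\{1,kr/d\}$. This settles odd $k$. For even $k$, adjoin $0$ to $A$ whenever $|A|$ is odd. The result is a uniform even subset of $\{0,\dots,d\}$ of size at most $k$. Its character is invariant under negation, so the same argument applies to folded distance.

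Finally, a positive value of $E_k$ is at least $k/(d2^d)$. An adjacent transposition has $E_k\le2k/(d2^d)$. It lies outside $\Gamma_d$, because every nonidentity element of $\Gamma_d$ moves at least half the states. □

## 6 Conclusion

Two binomial sums determine how stably any weighted selection of cumulative task families identifies binary latent factors. Low odd orders tolerate polynomially small leakage, while recovery that relies on the top family is exponentially fragile. The results concern reversible binary encodings and do not provide an optimization algorithm. The rigidity proof is by contradiction, and we have not computed its universal constant.

## REFERENCES

S. Aaronson and H. Nguyen. Near invariance of the hypercube. *Israel Journal of Mathematics*, 2016. arXiv:1409.7447.

Anonymous. When do world models recover latent factors? Submission to ICLR, 2027.

R.-D. Buhai, D. Mazzali, and W. Wrzos-Kaminska. Efficient recovery of latent coordinate structure from sparse observations of the hypercube. arXiv:2610.11741, 2026.

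S. De Winter and M. Korb. Weak isometries of the Boolean cube. *Discrete Mathematics*, 339:877–885, 2016.

I. Dinur, Y. Filmus, and P. Harsha. Low degree almost Boolean functions are sparse juntas. arXiv:1711.09428, 2017.

I. Dinur and K. Golubev. Direct sum testing: The general case. arXiv:1904.12747, 2019.

E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29:427–437, 2002.

G. Kindler and S. Safra. Noise-resistant Boolean functions are juntas. Manuscript, 2002.

Z. Miller and M. Perkel. A stability theorem for the automorphism groups of powers of the $n$-cube. *Australasian Journal of Combinatorics*, 10, 1994.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

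A. Westover, E. Yu, and K. Zheng. New direct sum tests. arXiv:2409.10464, 2024.

T. Zhang, G. Chen, and F. Chen. When do neural networks learn world models? In *ICML*, PMLR 267:74639–74670, 2025.

## A The Lifted Problem and Its Kernel

### A.1 Analytic tools

Write $\mathbf W^{>m}(f)=\sum_{|R|>m}\hat f(R)^2$, and similarly for other ranges of levels. Every such weight satisfies $\mathbf W(f+g)\le2\mathbf W(f)+2\|g\|_2^2$. The distance between two Boolean functions is their probability of disagreement. We use two standard results.

**Hypercontractivity** (O'Donnell, 2014, Chapter 9). For $0\le t\le1$,

$$\operatorname{Stab}_t(f):=\sum_Rt^{|R|}\hat f(R)^2\le\|f\|_{1+t}^2.$$

If $f$ is supported on a set of measure at most $\eta$, Hölder's inequality at $t=1/2$ and $t=1/3$ gives

$$\operatorname{Stab}_{1/2}(f)\le\eta^{1/3}\|f\|_2^2,\qquad\mathbf W^{\le m}(f)\le3^m\sqrt\eta\,\|f\|_2^2.\tag{3}$$

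**Low-degree rounding** (Friedgut et al., 2002; Kindler & Safra, 2002; see Dinur et al., 2017, Theorem 4.1). For $m\in\{1,2\}$, every Boolean function $f$ is within distance $C\mathbf W^{>m}(f)$ of a Boolean function of degree at most $m$. For $m=1$, the latter is a constant or a signed coordinate. For $m=2$, it depends on at most four variables (Nisan & Szegedy, 1994).

### A.2 Signed encodings

Let $k\ge1$ and $N\ge2k+2$. Put

$$n=N-2,\qquad p=k/N,\qquad\phi(t)=\min\{1,pt\}.$$

A *signed encoding* consists of a bijection $S$ of $\Omega_N$ with $S(-x)=-S(x)$ and an even function $\sigma:\Omega_N\to\{-1,1\}$. The operator $Uf=\sigma\cdot(f\circ S)$ is orthogonal and preserves evenness and oddness. Let $P$ project onto the characters indexed by

$$\mathcal B=\{A:|A|\le k,\ |A|\equiv k \pmod 2\}.$$

Define

$$L=\|(I-P)UP\|_{\rm HS}^2=\sum_{A\in\mathcal B}\mathbf W^{>k}(U\chi_A),\qquad\varepsilon=L\Big/\binom Nk.$$

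We measure displacement by

$$v(x)=\{i:S_i(x)\ne x_i\},\qquad w(x)=|v(x)|,\qquad\delta_i=\Pr[i\in v(x)],\qquad\delta=\mathbb E\phi(w).$$

Note that $\sum_i\delta_i=\mathbb Ew\le N\delta$.

A *realignment* replaces $(S,\sigma)$ by $(g^{-1}\circ(\nu S),\sigma\nu^k)$, where $g\in\mathcal G_N$ and $\nu$ is an even sign function. On the range of $P$, the new operator is $f\mapsto U(f\circ g^{-1})$, so $L$ is unchanged. A composition of realignments is a realignment.

**Proposition 1** (Rigidity of signed encodings). *There are universal constants $N_0,C$ such that every signed encoding with $N\ge N_0$ has a realignment satisfying $\delta\le C\varepsilon$.*

Appendix B derives Theorem 2 from this proposition. Appendices C through F prove the proposition.

### A.3 Kernel identities

Let $\odot$ denote coordinatewise multiplication. If $\Psi\chi_A=\psi(A)\chi_A$, put $K_\Psi=\sum_A\psi(A)\chi_A$. The matrix entries of $\Psi$ are $2^{-N}K_\Psi(x\odot y)$. For independent uniform $x,y$, this gives

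$$\|\Psi-U\Psi U^{-1}\|_{\rm HS}^2=\mathbb E\big|K_\Psi(x\odot y)-\sigma(x)\sigma(y)K_\Psi(Sx\odot Sy)\big|^2.\tag{4}$$

For $\Psi=P$, both sides equal $2L$ by (1).

The kernel $K=K_P$ is the coefficient of $t^k$ in $(1-t^2)^{-1}\prod_i(1+tz_i)$. Suppose $z$ has entries of both signs, and obtain $\bar z\in\Omega_n$ by deleting one of each. With $e_k=\sum_{|A|=k}\chi_A$ on $\Omega_n$, we get

$$K(z)=e_k(\bar z).\tag{5}$$

This is Lemma 2 of Anonymous (2027) in lifted coordinates. Counting the $k$-sets that contain exactly half of $R$ gives

$$\mathbb E[e_k^2\chi_R]=\binom{2j}j\binom{n-2j}{k-j}\qquad(R\subseteq[n],\ |R|=2j).\tag{6}$$

Finally, $N\ge2k+2$ implies

$$\binom nk\ge\frac14\binom Nk,\qquad\binom{N-4}{k-1}\ge\frac p8\binom Nk.\tag{7}$$

### A.4 Control of the sign

If a random set $J$ has a permutation-invariant law, a union bound gives

$$\mathbb E_J\|\chi_J\circ S-\chi_J\|_2^2\le4\,\mathbb E_x\min\{1,w(x)\,\mathbb E|J|/N\}.\tag{8}$$

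**Lemma 2.** *Every signed encoding satisfies $\operatorname{Var}\sigma\le8\varepsilon+32\delta$.*

*Proof.* For a uniform $k$-set $A$, inequality (8) gives $\mathbb E_A\mathbf W^{>k}(\sigma\chi_A)\le2\varepsilon+8\delta$. Since $\sigma$ is even, it suffices to show that $\Pr[|A\triangle R|>k]\ge1/4$ whenever $|R|=2j\ge2$.

This event is $X<j$, where $X=|A\cap R|$ has probabilities proportional to $\binom{2j}{X}\binom{N-2j}{k-X}$. Because $k-j+1\le(N-2j)/2$, we have $\Pr[X=j-t]\ge\Pr[X=j+t]$ for all $t\ge1$. For the same reason, $\Pr[X=j-1]\ge\frac12\Pr[X=j]$. Thus $1\le4\Pr[X<j]$. □

## B Proof of Theorem 2 from Proposition 1

**Lifting.** Take $N=d+1$ and identify $\Omega_d$ with the face $x_0=1$. Let $S$ be the odd extension of $S(1,x)=(1,Tx)$, so that $S_0=x_0$. We use Appendix A with order $m$, which satisfies $N\ge2m+2$. Restriction to the face is an isometry from the functions of parity $m$ onto $L^2(\Omega_d)$. It takes the range of $P$ onto $\mathcal F_{\le m}$.

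If $m=k$, take $\sigma=1$. Otherwise, let $\sigma$ be the even extension of $\chi_{[d]}\cdot(\chi_{[d]}\circ T)$. Conjugation by multiplication with $\chi_{[d]}$ exchanges $I-P_k$ and $P_{d-1-k}$. By (1), we have $L=L_k(T)$ in both cases, and hence $\varepsilon\le L_k(T)/\binom{d-1}k$.

**Large dimensions.** For $N\ge N_0$, Proposition 1 gives $\nu$ and $g\in\mathcal G_N$ such that

$$\mathbb E\phi\big(\operatorname{dist}_H(\nu(x)Sx,gx)\big)\le C\varepsilon.$$

The map $g$ induces an element of $\Gamma_d$, and folded distance is the distance between antipodal pairs. Since $p\ge m/(2d)$, we obtain $E_m^F(T)=O(\varepsilon)$.

Now suppose that $m=k$ is odd. Lemma 2, applied after realignment, gives $\operatorname{Var}\nu=O(\varepsilon)$. Negating both $\nu$ and $g$ if necessary, we have $\Pr[\nu\ne1]=O(\varepsilon)$. Therefore $\mathbb E\phi(\operatorname{dist}_H(Sx,gx))=O(\varepsilon)$.

If $g_0\ne x_0$, then $S_0$ and $g_0$ disagree on at least half the states, so $p=O(\varepsilon)$. We can then arrange $g_0=x_0$ by changing at most two outputs of $g$, at additional cost at most $2p$. Restricting $g$ to the face proves $E_k^H(T)=O(\varepsilon)$.

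**Bounded dimensions.** Only finitely many triples $(d,k,T)$ remain. It suffices to show that $L_k(T)=0$ places $T$ in $\mathcal G_d$ for odd $k$ and in $\Gamma_d$ for even $k$.

Such a $T$ preserves the kernel of $P_k$. Identity (5) holds for every $k$. It expresses the kernel at distance $r\ge1$ as $e_k$ evaluated on $d-1$ signs, of which $r-1$ are negative. As in Lemma 1 of Anonymous (2027), this equals its value at $r=1$ exactly when all $k$-fold products are $1$. Since $k\le d-2$, comparing products that differ in one index shows that all signs are then equal. Thus equality occurs exactly when $r=1$, or when $r=d$ and $k$ is even.

For odd $k$, the map $T$ is therefore an automorphism of the cube. For even $k$, we have $d\ge4$, and $T$ is an automorphism of the graph $\operatorname{dist}_F=1$. In either graph, two distinct neighbors of a vertex have exactly one further common neighbor. By connectivity, an automorphism fixing a vertex and all its neighbors is the identity. The groups $\mathcal G_d$ and $\Gamma_d$, respectively, realize every image of a vertex and every ordering of its neighbors. They are therefore the full automorphism groups. □

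## C Coarse Alignment

Suppose Proposition 1 fails. Then there is a sequence of signed encodings with $N\to\infty$ such that, for every choice of realignments,

$$\delta>0\qquad\text{and}\qquad\varepsilon=o(\delta).\tag{9}$$

In particular, $\varepsilon\to0$. From now on, all limits refer to this sequence, and we freely discard finitely many terms. Passing to a subsequence, we assume that $k$ is constant or tends to infinity. We also assume that either $p\ge1/5$ throughout or $p<1/5$ throughout.

**Lemma 3** (Products of two outputs). *We have $\mathbf W^{>2}(S_iS_j)\le16\varepsilon/p$ for all $i,j$. For independent uniform indices, $\mathbb E_{i,j}\mathbf W^{>2}(S_iS_j)=o(1)$.*

*Proof.* Let $\mathsf M_f$ denote multiplication by $f$. For even $f$, put

$$\Phi(f)=\operatorname{tr}(P\mathsf M_fP\mathsf M_f)=\sum_R b_{|R|}\hat f(R)^2,\qquad b_{|R|}=\mathbb E[K^2\chi_R].$$

Take $|R|=2t$ and distinct $i,j\notin R$. Equations (5) and (6) give

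$$b_{2t}-b_{2t+2}=\mathbb E[K^2\chi_R\mid z_i\ne z_j]=\binom{2t}t\binom{n-2t}{k-t}\ge0.$$

For $i\ne j$, the function $S_iS_j$ is even, has mean zero, and has norm one. By (7),

$$\Phi(x_ix_j)-\Phi(S_iS_j)\ge(b_2-b_4)\mathbf W^{>2}(S_iS_j)\ge\frac p4\binom Nk\mathbf W^{>2}(S_iS_j).\tag{10}$$

For $i=j$, all three expressions vanish.

Put $X=\mathsf M_{x_ix_j}$, $Q=U^{-1}PU$, and $\Delta=Q-P$. Then $\Phi(S_iS_j)=\operatorname{tr}(QXQX)$ and $\|\Delta\|_{\rm HS}^2=2L$. In the character basis, the diagonal entry $\Delta_{AA}$ equals $-\mathbf W^{>k}(U\chi_A)$ for $A\in\mathcal B$ and is nonnegative otherwise. The left side of (10) is thus

$$-2\operatorname{tr}(\Delta XPX)-\operatorname{tr}(\Delta X\Delta X)\le2\sum_{\substack{A\in\mathcal B\\A\triangle\{i\}\triangle\{j\}\in\mathcal B}}\mathbf W^{>k}(U\chi_A)-\operatorname{tr}(\Delta X\Delta X).\tag{11}$$

This is at most $4L$. That proves the first assertion, and also the second for terms with $p\ge1/4$.

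For $p<1/4$, average (11) over $i,j$. In the point basis,

$$\mathbb E_{i,j}\operatorname{tr}(\Delta X\Delta X)=\sum_{x,y}\Delta_{xy}^2\langle x,y\rangle^2/N^2\ge0.$$

A set of size $k$ occurs in the sum in (11) only if $i=j$ or one of the indices lies in it. This has probability at most $3p$. The smaller sets of $\mathcal B$ number at most $2p^2\binom Nk$, since $\binom N{t-1}/\binom Nt\le4p/3$ for $t\le k$. Consequently,

$$\mathbb E_{i,j}\mathbf W^{>2}(S_iS_j)\le24\varepsilon+\frac8p\min\{\varepsilon,2p^2\}=O(\varepsilon+\sqrt\varepsilon).\qquad\square$$

**Lemma 4** (Coarse alignment). *There are realignments for which the following hold, with a universal $c_0\in(0,1]$.*

1. *$\mathbb Ew=o(N)$ and $\max_xw(x)\le(1/2+o(1))N$.*
2. *$\mathbf W^{>1}(S_i)\ge c_0\delta_i$ for every $i$.*
3. *If $p\ge1/5$, then $\max_i\delta_i=o(1)$.*

*Proof.* **Rounding to quadratic functions.** By Lemma 3 and low-degree rounding, there are an index $i_0$ and a set $I$ of $(1-o(1))N$ indices with the following property. Uniformly over $j\in I$, the product $S_{i_0}S_j$ is within $o(1)$ of a Boolean function $f_j$ of degree at most two.

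Each $f_j$ depends on at most four variables. For $j\ne l$, the inner product $\langle f_j,f_l\rangle$ is $o(1)$ and is a multiple of $2^{-8}$. Hence the $f_j$ are orthonormal. For all but $o(N^2)$ pairs, Lemma 3 also places $f_jf_l$ within $o(1)$ of a Boolean function of degree at most two. These two functions involve at most twelve variables in total, so they are equal.

**Finding a common factor.** Put $t=\sqrt{\log N}$. Call a variable *heavy* if more than $N/t$ of the $f_j$ depend on it, and *light* otherwise. The number $r$ of heavy variables is at most $4t$.

Fix an assignment to the heavy variables. Bessel's inequality, applied to the indicator of that subcube, shows that at most $2^r$ of the $f_j$ are constant on it. Remove these indices from $I$, for every assignment. This removes at most $4^r=o(N)$ indices.

At most $4N^2/t$ pairs share a light variable. We can therefore choose $l\in I$ such that, for $(1-o(1))N$ indices $j\in I$, the functions $f_j,f_l$ share no light variable and $\deg(f_jf_l)\le2$.

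Fix such a $j$. After any assignment to the heavy variables, $f_j$ and $f_l$ are nonconstant functions of disjoint sets of variables. Their degrees add, so both are signed coordinates. The expansion of $f_jf_l$ in the light variables therefore contains only quadratic monomials. Its total degree is at most two, so the coefficients do not depend on the heavy variables.

It follows that $f_jf_l=\pm x_ax_{\pi(j)}$. Here $x_a$ is the variable left in $f_l$ when all heavy variables equal $1$, so $a$ does not depend on $j$. Orthogonality makes $\pi$ injective. With the even sign function $\nu=x_aS_l$, each of these outputs $\nu S_j$ is within $o(1)$ of $\pm x_{\pi(j)}$. Extending this assignment to a signed permutation and realigning gives $\mathbb Ew=o(N)$. Negating $S$ on the even set $\{w>N/2\}$ then also gives $w\le N/2$.

**Aligning the remaining coordinates.** Choose $g\in\mathcal G_N$ so that, whenever $S_i$ is at distance less than $1/4$ from a signed coordinate, $g_i$ is that signed coordinate. These requirements are consistent because the $S_i$ are orthogonal. All but $o(N)$ indices have $g_i=x_i$, so realigning by $g$ gives assertion 1.

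After this realignment, each $S_i$ is at distance at least $\delta_i/4$ from every signed coordinate and from both constants. Low-degree rounding gives assertion 2.

For assertion 3, choose four indices $j$ with $\delta_j=o(1)$. Lemma 3 gives $\mathbf W^{>2}(S_ix_j)=o(1)$ for each of them, uniformly in $i$. Every odd set $R$ with $|R|\ge3$ has $|R\triangle\{j\}|>2$ for at least one of these four indices. Thus $\mathbf W^{>1}(S_i)=o(1)$ uniformly, and assertion 2 applies. □

We fix these realignments for the rest of the proof.

## D Bounded Interaction Orders

Suppose $k$ is constant. Then $\delta\le k\mathbb Ew/N=o(1)$. By Lemma 2, after negating $\sigma$ if necessary, $\Pr[\sigma=-1]=o(1)$.

Choose a set $I$ of $(1-o(1))N$ indices with $\max_{j\in I}\delta_j=o(1)$. Draw a uniform $(k-1)$-subset $A_0$ of $I$, draw $i$ uniformly from $[N]\setminus A_0$, and put $A=A_0\cup\{i\}$. Each $k$-set has probability at most $(1+o(1))/\binom Nk$, so

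$$\mathbb E_A\mathbf W^{>k}(U\chi_A)\le2\varepsilon.$$

Uniformly over these choices, $U\chi_A$ is within $o(1)$ of $\chi_{A_0}S_i$.

Put $\eta=9^{-k}/8$. If $\delta_i\le\eta$, then $U\chi_A-\chi_A$ is supported on a set of measure at most $2\eta$. By (3),

$$\mathbf W^{>k}(U\chi_A)\ge\tfrac12\|U\chi_A-\chi_A\|_2^2.$$

If $\delta_i>\eta$, condition on $i$. A set $R$ with $|R|\ge3$ satisfies $|R\triangle A_0|>k$ whenever $|R|\ge2k$ or $R\cap A_0=\emptyset$. This holds with probability $1-o(1)$, uniformly in $R$. By Lemma 4, the conditional mean of $\mathbf W^{>k}(U\chi_A)$ is at least $c_0\eta-o(1)$.

Since $\|U\chi_A-\chi_A\|_2^2\le4$, the two cases give a constant $c_k>0$ such that

$$\varepsilon\ge c_k\Pr_{x,A}\big[\sigma(x)(-1)^{|A\cap v(x)|}=-1\big].$$

Given $x$ and $A_0$, this event is either $i\in v(x)$ or its complement. The first has probability at least $|v(x)\setminus A_0|/N$. The second has probability at least $1/3$, by Lemma 4. Both are at least $|v(x)\setminus A_0|/(3N)$. Averaging gives

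$$\varepsilon\ge c_k\frac{\mathbb Ew}{4N}\ge\frac{c_k}{4k}\delta,$$

which contradicts (9). From now on, $k\to\infty$.

## E Long Displacements Are Rare

Put $h=k^{3/4}$ and $a(M)=\mathbb E\min\{1,w/M\}$. This appendix proves the following estimate.

**Lemma 5.** $a(N/h)=o(\delta)$.

### E.1 Pairs sampled from the kernel

On $\Omega_n$, let $\psi_j=e_j/\binom nj^{1/2}$. Draw $\bar z$ with density $\psi_k^2$. Append one entry $+1$ and one entry $-1$, and permute the entries uniformly to obtain $z\in\Omega_N$. Let $x$ be uniform and independent of $z$, and put

$$y=x\odot z,\qquad s=\langle x,y\rangle,\qquad\theta=s/N,\qquad\tilde s=\langle Sx,Sy\rangle.$$

All expectations over pairs in Appendix E use this law. The pair $(x,y)$ is exchangeable, and $z$ is also independent of $y$.

**Kernel preservation.** By (5) and (7), the density of $z$ at a point with $r$ negative entries is

$$\frac{4r(N-r)}{N(N-1)}\,\frac{K(z)^2}{\binom nk}\le\frac{6K(z)^2}{\binom Nk}.$$

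Equation (4) therefore gives

$$\Pr\big[\,|K(Sx\odot Sy)|<|K(z)|/2\,\big]\le48\varepsilon.\tag{12}$$

**Moments.** We have $s=\sum_i\bar z_i$. The $\psi_j$ are orthonormal and satisfy

$$s\psi_j=\sqrt{(j+1)(n-j)}\,\psi_{j+1}+\sqrt{j(n-j+1)}\,\psi_{j-1}.$$

Applying this identity once and twice gives

$$q:=\mathbb E\theta^2=\frac{2k(n-k)+n}{N^2}\in[p/2,3p],\qquad\mathbb E\theta^4=O(p^2).\tag{13}$$

**Eigenvalues.** Put $\tau_m=\mathbb E\chi_R(z)$ for $|R|=m$. It vanishes for odd $m$. For $m=2j\ge2$, condition on how many appended entries lie in $R$ and use (6). The case of none contributes

$$\Lambda_j=\frac{(N-2j)(N-2j-1)}{N(N-1)}\binom{2j}j\binom{n-2j}{k-j}\Big/\binom nk,$$

understood as zero for $j>k$. The case of one contributes zero by symmetry. The case of two contributes a number in $[-(2j/N)^2,0]$, which vanishes for $j>k+1$. Hence $-8p\le\tau_{2j}\le\Lambda_j$.

We have $\Lambda_1=2k(n-k)/(N(N-1))\le q$. For $1\le j<k$,

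$$\frac{\Lambda_{j+1}}{\Lambda_j}=\frac{2(2j+1)}{j+1}\cdot\frac{(k-j)(n-k-j)}{(N-2j)(N-2j-1)}\le\frac{2j+1}{2j+2}.$$

Thus $\Lambda_j\le3q/4$ for $j\ge2$, and $\Lambda_j=O(p/\sqrt j)$.

Put $\omega(\eta)=C\inf_{m\ge1}(3^m\sqrt\eta+m^{-1/2})$. This function is bounded on $[0,1]$ and tends to zero with $\eta$. Splitting the spectrum at level $m$ and using (3) gives, for $f$ supported on a set of measure at most $\eta$,

$$\mathbb Ef(x)f(y)\le(\mathbb Ef)^2+p\,\omega(\eta)\|f\|_2^2.\tag{14}$$

For odd $m=|R|$, we have $\mathbb E[\theta\chi_R(z)]=\frac mN\tau_{m-1}+\frac{N-m}N\tau_{m+1}$. This equals $q$ for $m=1$. It lies in $[-8p,4q/5]$ for $m\ge3$ and $N\ge60$. Every odd function $f$ therefore satisfies

$$-8p\|f\|_2^2\le\mathbb E[\theta f(x)f(y)]\le q\big(\|f\|_2^2-\tfrac15\mathbf W^{>1}(f)\big).\tag{15}$$

**Kernel size determines the inner product from below.** Let $r$ now count the negative entries of $\bar z$, so that $s=n-2r$. Its law is $\varpi(r)=2^{-n}\binom nr\psi_k(r)^2$.

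The indicator of the $r$th slice of $\Omega_n$ has a fraction $\varpi(r)$ of its Fourier weight on level $k$. Hence $t^k\varpi(r)$ is at most the probability that noise of correlation $t$ keeps a point of that slice in the slice. After the noise, the number of negative entries is a sum of $n$ independent Bernoulli variables, each of variance $(1-t^2)/4$. By Fourier inversion, its point probabilities are at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-(1-t^2)\sin^2(\varphi/2)\big)^{n/2}d\varphi=O\big((n(1-t^2))^{-1/2}\big).$$

Taking $t=1-1/k$ gives $\max_r\varpi(r)=O(\sqrt{k/N})$.

Call $z$ *typical* if $\varpi(r)\ge k^{-2}N^{-1/2}$. By (13), $\Pr[|s|>k\sqrt N]\le3/k$, and at most $k\sqrt N+1$ values of $r$ remain. Thus $z$ is atypical with probability $O(1/k)$. We claim that

$$z\text{ typical and }|K(Sx\odot Sy)|\ge|K(z)|/2\quad\Longrightarrow\quad s^2-\tilde s^2\le CN\log k.\tag{16}$$

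We may assume $|\tilde s|<|s|$ and write $\tilde s=n-2\tilde r$. By (5),

$$\binom n{\tilde r}\Big/\binom nr\le\frac{4\varpi(\tilde r)}{\varpi(r)}=O(k^{5/2}).$$

A step toward the center, from absolute coordinate sum $b\ge2$ to $b-2$, raises the logarithm of the binomial coefficient by

$$\log\frac{n+b}{n-b+2}\ge\frac{2(b-1)}{n+1}=\frac{b^2-(b-2)^2}{2(n+1)}.$$

Summing over the steps from $|s|$ to $|\tilde s|$ proves (16).

### E.2 Decomposing the change in inner product

A prime denotes the same quantity with $x$ and $y$ exchanged. Let $V(x)=(x-Sx)/2$, so that $V_i=x_i\mathbf 1_{i\in v(x)}$ is odd. Put $\xi=\sum_{i\in v(x)}(z_i-\theta)$. Given $x$ and $\theta$, this is a centered sum sampled without replacement, so it has mean zero and variance at most $w$. Expanding $\tilde s$ gives

$$s-\tilde s=2\theta(w+w')+\zeta,\qquad\zeta=2\xi+2\xi'-4\langle V,V'\rangle.\tag{17}$$

Let $t:\Omega_N\to[0,1]$ be even, and put $F=tV$. Both $x$ and $Sx$ have identity covariance, so $\mathbb EFF^\top\preceq\mathbb EVV^\top\preceq I$. The squared Hilbert–Schmidt norm of $\mathbb EFF^\top$ is therefore at most its trace. Applying (14) to each product $F_iF_j$ and summing gives

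$$\mathbb E\langle F,F'\rangle^2\le\mathbb E[t^2w]+p\sum_i\omega(\delta_i)\,\mathbb E[t^4w\mathbf 1_{i\in v}].\tag{18}$$

Lemma 4 gives $\sum_i\omega(\delta_i)=o(N)$. Taking $t=1$ and using $\mathbb Ew\le N\delta$, we obtain

$$\mathbb E\zeta^2=o(kN\delta).\tag{19}$$

Define the weighted drift $\mathcal D(t)=\frac14\mathbb E[\theta(s-\tilde s)tt']$. Exchangeability and (17) give

$$\mathcal D(t)=q\,\mathbb E[tw]-\mathbb E[\theta\langle F,F'\rangle]-\mathbb E[\theta^2wt(1-t')]-\mathbb E[\theta\xi t(1-t')].\tag{20}$$

### E.3 Proof of Lemma 5

Let $a_0\in(0,1)$ be a small universal constant, chosen below. Let $M$ be the least number at least $N/h$ with $a(M)\le a_0$, and abbreviate $a=a(M)$. Then $pM\ge k^{1/4}$ and $a\le\delta$.

We will show that $a=o(\delta)$. This makes $a<a_0$ eventually, so continuity of $a(\cdot)$ forces $M=N/h$ and proves the lemma.

We use the even weights $u=M/\max\{M,w\}$ and $u_0=\mathbf 1_{w\le1/p}$. They satisfy

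$$\mathbb E[uw]=Ma,\qquad1-u\le\mathbf 1_{w>M},\qquad\Pr[w>M]\le a,$$

$$\mathbb E[u_0w]\le\delta/p,\qquad\Pr[u_0=0]\le\delta.$$

**Lower bound on the drift.** Put $F=uV$ and $c_1=c_0/576$, and require $a_0\le c_1$. We first check that

$$\mathbf W^{>1}(F_i)\ge c_1\|F_i\|_2^2\qquad\text{for every }i.$$

If $\delta_i\le1/36$, this follows from (3). Otherwise, Lemma 4 gives $\mathbf W^{>1}(V_i)=\frac14\mathbf W^{>1}(S_i)\ge4c_1$, while $\|F_i-V_i\|_2^2\le a\le c_1$. The triangle inequality then gives $\mathbf W^{>1}(F_i)\ge c_1$, which suffices since $\|F_i\|_2\le1$.

We have $\sum_i\|F_i\|_2^2\le Ma$. By (15), the first two terms of (20) therefore total at least $c_1qMa/5$. By Cauchy–Schwarz, the fourth term has magnitude at most $\sqrt{qa}\sqrt{Ma}=qMa/\sqrt{qM}$.

For the third term, let $b=\min\{1,w/M\}$ and $b_1=b\,\mathbf 1_{b>\sqrt{a_0}}$. The function $b_1$ dominates $\mathbf 1_{w>M}$, has mean at most $a$, and has support of measure at most $\sqrt{a_0}$. Using $uw=Mb$, Cauchy–Schwarz, (13), and (14),

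$$\begin{aligned}\mathbb E[\theta^2wu(1-u')]&\le M\sqrt{a_0}\,qa+M\big(\mathbb E[\theta^4b_1]\big)^{1/2}\big(\mathbb E[b_1b_1']\big)^{1/2}\\&\le CqMa\sqrt{a_0+\omega(\sqrt{a_0})}.\end{aligned}$$

Fix $a_0$ small enough that this is at most $c_1qMa/10$. Since $qM\to\infty$, we conclude that

$$\mathcal D(u)\ge c\,pMa.\tag{21}$$

**Removing short displacements.** For $t=u_0$, every term of (20) is $O(\delta)$ in magnitude. For the first two, use $\mathbb E[u_0w]\le\delta/p$ and (15). The third is at most $q\delta/p$, and the fourth is at most $\sqrt{q\delta}\sqrt{\delta/p}$.

Put $\mathcal A=\{\max(w,w')>1/p\}$ and $Y=(s-\tilde s)uu'$. Since $uu'-u_0u_0'=uu'\mathbf 1_{\mathcal A}$,

$$4\mathcal D(u)=\mathbb E[\theta Y\mathbf 1_{\mathcal A}]+O(\delta).\tag{22}$$

Independence of $z$ from each endpoint gives $\Pr[\mathcal A\mid z]\le2\delta$. Equations (17) and (18), with $uw\le M$, give

$$\mathbb EY^2=O(Ma+pM^2a)=O(pM^2\delta).\tag{23}$$

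**Exceptional pairs.** By (19), we can choose $\kappa\to0$ such that $\Pr[|\zeta|>\kappa\sqrt{kN}]=o(\delta)$. Let $\mathcal E$ be the part of $\mathcal A$ on which at least one of the following occurs:

- $|\zeta|>\kappa\sqrt{kN}$;
- a hypothesis of (16) fails;
- $w+w'>3N/4$.

The second case has probability $O(\varepsilon+\delta/k)$, by (12) and the bound on $\Pr[\mathcal A\mid z]$. In the third case, Lemma 4 forces both endpoints into $\{w>N/5\}$. That set has measure at most $5\mathbb Ew/N$, which is both $o(1)$ and $O(\delta)$. By (14), the third case has probability $o(\delta)$.

Thus $\Pr[\mathcal E]=o(\delta)$. Hölder's inequality, (13), and (23) give

$$\mathbb E[|\theta Y|\mathbf 1_{\mathcal E}]\le\big(\mathbb E[\theta^4\mathbf 1_{\mathcal A}]\big)^{1/4}\Pr[\mathcal E]^{1/4}(\mathbb EY^2)^{1/2}=o(pM\delta).$$

**The remaining pairs.** On $\mathcal A\setminus\mathcal E$, first suppose that $s\tilde s\ge0$. Then $s(s-\tilde s)\le\max\{0,s^2-\tilde s^2\}$, so (16) gives $\theta Y\le C\log k$. These pairs contribute at most $O(\delta\log k)=o(pM\delta)$ to (22).

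If $s\tilde s<0$, then (17) and $w+w'\le3N/4$ give $|\tilde s|\le|s|/2+\kappa\sqrt{kN}$. Together with (16), this forces $|\theta|=o(\sqrt p)$ uniformly. These pairs contribute at most

$$o(\sqrt p)\Pr[\mathcal A]^{1/2}(\mathbb EY^2)^{1/2}=o(pM\delta).$$

Hence $\mathcal D(u)\le o(pM\delta)$. Comparing with (21) gives $a=o(\delta)$. □

## F A Phase Kernel and a Four-Point Test

Put $\bar p=\min\{1/2,(k+h)/N\}$, and choose $\gamma\in(0,\pi/4]$ with $\sin^2\gamma=\bar p$. Let $\mu(A)=\bar p^{|A|}(1-\bar p)^{N-|A|}$. Define

$$\Psi\chi_A=\mathrm i^{|A|}\sqrt{\mu(A)}\,\chi_A,\qquad\mathcal L=\|\Psi-U\Psi U^{-1}\|_{\rm HS}^2.$$

The kernel of $\Psi$ is $\prod_j(\cos\gamma+\mathrm iz_j\sin\gamma)=e^{\mathrm i\gamma\sum_jz_j}$. We show that $\mathcal L=o(\delta)$ and that $\delta=O(\mathcal L)$.

### F.1 The phase kernel is nearly preserved

**Lemma 6.** $\mathcal L=o(\delta)$.

*Proof.* The eigenvalues of $\Psi$ depend only on the level, and their moduli do not increase with it. Expanding $\Psi U-U\Psi$ in the character basis gives

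$$\mathcal L\le4\Sigma(U)+4\Sigma(U^{-1}),\qquad\Sigma(U)=\mathbb E_{A\sim\mu}\mathbf W^{>|A|}(U\chi_A).$$

The operator $U^{-1}$ comes from the signed encoding $(S^{-1},\sigma\circ S^{-1})$. It has the same $L$, the same law of $v$, and the same sign variance. The argument below uses only these data, so it suffices to bound $\Sigma(U)$.

Under $\mu$, the size $|A|$ has mean in $[k,k+h]$ and variance at most $2k$. Thus $\mathbb E\big||A|-k\big|=O(h)$.

Let $J$ have a permutation-invariant law with $\mathbb E|J|=O(h)$, coupled arbitrarily with $A$. By (8) and Lemma 5,

$$\mathbb E\|U\chi_A-\chi_JU\chi_{A\triangle J}\|_2^2=\mathbb E\|\chi_J\circ S-\chi_J\|_2^2=o(\delta).\tag{24}$$

The same holds for $U^{-1}$. Multiplication by $\chi_J$ shifts each level by at most $|J|$.

**Sets with $|A|\ge k$.** Choose a uniform $k$-subset $A_0\subseteq A$ and put $J=A\setminus A_0$. For other $A$, put $J=\emptyset$. Then $\mathbf W^{>|A|}(\chi_JU\chi_{A_0})\le\mathbf W^{>k}(U\chi_{A_0})$. Since $A_0$ is uniform, (24) bounds the contribution to $\Sigma(U)$ by $2\varepsilon+o(\delta)$.

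**Sets with $|A|<k$, when $\bar p<1/2$.** Here $\mathbb E|A|=k+h$, so these sets have probability at most $2k/h^2=o(1)$. Also,

$$\mathbf W^{>|A|}(U\chi_A)\le2\operatorname{Var}\sigma+2\|\chi_A\circ S-\chi_A\|_2^2.$$

Conditional on any size below $k$, the right side has mean $O(\delta)$, by Lemma 2 and (8). The contribution is $o(\delta)$.

**Sets with $|A|<k$, when $\bar p=1/2$.** The contribution is the sum of $2^{-N}\langle U\chi_A,\chi_B\rangle^2$ over $|A|<k$ and $|B|>|A|$. The terms with $|B|\le k+2$ total at most

$$\mathbb E_{B\sim\mu}\big[\mathbf 1_{|B|\le k+2}\mathbf W^{<|B|}(U^{-1}\chi_B)\big].$$

Extend such a $B$ uniformly to a set $B_0$ of size $k+2$, and put $J=B_0\setminus B$. For other $B$, put $J=\emptyset$. By parity,

$$\mathbf W^{<|B|}(\chi_JU^{-1}\chi_{B_0})\le\|PU^{-1}\chi_{B_0}\|_2^2.$$

By (1), the right side has mean at most $L/\binom N{k+2}\le\varepsilon$. Equation (24) bounds these terms by $2\varepsilon+o(\delta)$.

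It remains to treat $|B|\ge k+3$. The terms with $A\in\mathcal B$ total at most $2^{-N}L\le\varepsilon$. For the others, let $J$ be an independent uniform singleton. Then $A\triangle J\in\mathcal B$ and

$$\mathbf W^{\ge k+3}(\chi_JU\chi_{A\triangle J})\le\mathbf W^{>k}(U\chi_{A\triangle J}).$$

For fixed $J$, the map $A\mapsto A\triangle J$ is injective. By (24), these terms total at most $2\cdot2^{-N}L+o(\delta)$.

In every case $\Sigma(U)=O(\varepsilon)+o(\delta)$, and (9) completes the proof. □

### F.2 The phase kernel detects displacement

**Lemma 7.** $\delta=O(\mathcal L)$.

*Proof.* Draw independent uniform $x^1,x^2$. Obtain $x^3,x^4$ by exchanging their entries at each coordinate independently with probability $1/2$. Then $x^1+x^2=x^3+x^4$ as real vectors. All four points are uniform. The pairs $(x^1,x^2)$ and $(x^3,x^4)$ each consist of independent points, and the other four pairs are $1/2$-correlated. Put

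$$Z=Sx^1+Sx^2-Sx^3-Sx^4\in\{0,\pm2,\pm4\}^N.$$

**The four-point estimate.** Let $y$ be uniform and independent of these points, and define

$$G(x,y)=\sigma(x)\sigma(y)e^{\mathrm i\gamma(\langle Sx,Sy\rangle-\langle x,y\rangle)}.$$

By (4), $\mathbb E|1-G(x^r,y)|^2=\mathcal L$ for each $r$. The product

$$G(x^1,y)G(x^2,y)\overline{G(x^3,y)G(x^4,y)}=e^{\mathrm i\gamma\langle Z,Sy\rangle}\prod_{r=1}^4\sigma(x^r)$$

therefore has mean squared distance at most $16\mathcal L$ from $1$. Since $Sy$ is uniform, its average over $y$ has modulus $\prod_j|\cos\gamma Z_j|$. Hence

$$\mathbb E\Big[1-\prod_j|\cos\gamma Z_j|\Big]\le8\mathcal L.$$

Let $m_2$ count the coordinates with $|Z_j|=2$, and let $m_*$ count those with $Z_j\ne0$. We have $0\le\cos2\gamma=1-2\bar p\le e^{-2p}$ and $1-e^{-2pm}\ge\phi(m)/2$. If $\bar p\le1/4$, then also $|\cos4\gamma|\le\cos2\gamma$. Consequently,

$$\mathbb E\phi(m_2)\le16\mathcal L,\qquad\text{and}\qquad\mathbb E\phi(m_*)\le16\mathcal L\ \text{ if }\bar p\le1/4.\tag{25}$$

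**Frequently changed coordinates.** Put $\eta=12^{-3}$ and $I=\{j:\delta_j>\eta\}$. If $p\ge1/5$, then $I$ is empty by Lemma 4. Otherwise $\bar p\le p(1+k^{-1/4})\le1/4$ eventually. Since $S_j$ is odd, every $j\in I$ satisfies

$$\mathbb EZ_j^2=4-8\operatorname{Stab}_{1/2}(S_j)\ge3\mathbf W^{>1}(S_j)\ge3c_0\eta.$$

Thus $\Pr[Z_j\ne0]\ge3c_0\eta/16$. If $I$ is nonempty, concavity of $\phi$ gives

$$\phi(m_*)\ge\frac{\phi(|I|)}{|I|}\,\big|\{j\in I:Z_j\ne0\}\big|.$$

By (25), we have $\phi(|I|)=O(\mathcal L)$ in all cases.

**Rarely changed coordinates.** Put $\bar v(x)=v(x)\setminus I$ and $\bar w=|\bar v|$. Define

$$f_j(x)=\mathbf 1_{j\in\bar v(x)}\sqrt{\phi(\bar w(x))/\bar w(x)},$$

with value zero when $\bar w(x)=0$. Each $f_j$ has support of measure at most $\eta$, and $\sum_j\|f_j\|_2^2=\mathbb E\phi(\bar w)$.

A coordinate lying in exactly one of the four sets $\bar v(x^r)$ has $|Z_j|=2$. Choose $r$ to maximize $\bar w(x^r)$. Then

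$$m_2\ge\bar w(x^r)-\sum_{l\ne r}|\bar v(x^r)\cap\bar v(x^l)|.$$

The function $\phi$ is nondecreasing, and $\phi(t)/t$ is nonincreasing. If $\bar w(x^r)>0$, it follows that

$$\begin{aligned}\phi(m_2)&\ge\phi(\bar w(x^r))-\frac{\phi(\bar w(x^r))}{\bar w(x^r)}\sum_{l\ne r}|\bar v(x^r)\cap\bar v(x^l)|\\&\ge\phi(\bar w(x^1))-\sum_{1\le i<l\le4}\sum_jf_j(x^i)f_j(x^l).\end{aligned}$$

The final bound is trivial if $\bar w(x^r)=0$. For each of the six pairs, (3) gives

$$\mathbb Ef_j(x^i)f_j(x^l)\le\operatorname{Stab}_{1/2}(f_j)\le\|f_j\|_2^2/12.$$

Therefore $\mathbb E\phi(m_2)\ge\frac12\mathbb E\phi(\bar w)$. By subadditivity of $\phi$ and (25),

$$\delta\le\phi(|I|)+\mathbb E\phi(\bar w)=O(\mathcal L).\qquad\square$$

Lemmas 6 and 7 give $\delta=o(\delta)$, which is impossible because $\delta>0$. Together with Appendix D, this rules out every sequence satisfying (9). Proposition 1 follows, and with it Theorems 2 and 1. □
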